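# Exact Error Order and Consistency of Weighted Resampling for Imbalanced Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted resampling (WR) corrects an imbalanced regression sample by drawing each observation with probability proportional to a target density divided by a kernel density estimate. Its convergence was known under smoothness and trimming assumptions. We determine its worst-case error over regression models, up to constants depending only on the kernel, for every covariate distribution, target, sample size, bandwidth and trimming level. We deduce a necessary and sufficient condition for consistency, and we characterize the targets for which WR converges almost surely under every design density that covers them. We also treat the combination with data augmentation (DA). Two examples give an exact rate and a threshold of failure. Finally, we show that smoothing the target makes WR strongly consistent for covariates of any type.

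## 1 INTRODUCTION

The covariates of a regression sample often follow a distribution $F$ that differs from the distribution $F_0$ of the population of interest. Stocksieker, Pommeret and Charpentier (2023), hereafter SPC, correct this by resampling with weights $f_0/\max(\widehat f,e_n)$. Here $\widehat f$ is a kernel estimate with bandwidth $h_n$, and $e_n\to0$. Their main result concerns one covariate and assumes

**(C)**: $f\in\mathcal C^k$ and $h_n^k+\log n/(nh_n)=O(e_n^2)$.

It states that the resampling cdf $F^*$ converges to $F_0$, pointwise and in probability, when the support of $F$ contains that of $F_0$. It gives no rate and no converse.

Weights of this form also appear in integral approximation. The closest work is that of Delyon and Portier (2016), extended to Markov chains by Azaïs, Delyon and Portier (2018). They obtain rates faster than $n^{-1/2}$ for a fixed regular integrand with compact support. They require $f$ to be regular and bounded away from zero on that support, which excludes the strongest imbalance. Nearest neighbor weights are studied by Sharpnack (2019) and by Reygner and Touboul (2020).

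Necessary conditions for importance sampling are available when the weights are known (Chatterjee and Diaconis, 2018; Beh et al., 2026). Aeckerle-Willems, Klebanov and Weissmann (2026) bound the error when new points are drawn from a kernel estimate, so that the weights are again exact. To our knowledge, no matching bounds and no exact consistency criterion are known for general designs when the kernel weights are estimated from the sample they reweight.

Our contributions are: i) matching upper and lower bounds on the error of WR, with no assumption on the distributions or the tuning; ii) a necessary and sufficient condition for consistency; iii) a characterization of the targets for which convergence always holds, in which case it is almost sure; and iv) convergence results for DA-WR and for covariates of arbitrary type. All of them hold in any dimension and concern the uniform distance between joint cdfs of $(X,Y)$.

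Section 2 gives the results on WR and DA-WR. Section 3 works out two examples, Section 4 treats discrete and mixed covariates, and Section 5 discusses limitations. The remaining proofs are in the Supplement.

## 2 WR AND DA-WR ALGORITHMS

### 2.1 Notation

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be iid in $\mathbb R^p\times\mathbb R$, with $n\ge2$. Their law is $P\otimes\Pi$, where $P$ is the law of $X$ and $\Pi$ is the conditional law of $Y$, specified at every $x$. The target is $Q_0=P_0\otimes\Pi$. When $P$ and $P_0$ have densities, $f$ and $f_0$ denote finite Borel versions of them.

We write $|x|$ for the maximum norm and $|A|$ for Lebesgue measure. For a finite signed measure $\mu$, let $\|\mu\|_1$ be its total variation norm and
$$\|\mu\|=\sup_z|\mu((-\infty,z])|.$$
The absolute value of the total mass of $\mu$ is at most $\|\mu\|$, and $\|\mu\|\le\|\mu\|_1$.

Throughout, the kernel satisfies

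**(K)**: $K$ is a probability density and $b\,\mathbf 1_{\{|u|\le r\}}\le K(u)\le B(1+|u|)^{-p-1}$ for some $b,r,B>0$.

This covers the Gaussian, Epanechnikov and uniform kernels. For $h>0$ and $e\ge0$, set $K_h=h^{-p}K(\cdot/h)$ and
$$\widehat f(x)=\frac1n\sum_jK_h(X_j-x),\qquad \widehat f_e=\max(\widehat f,e),\qquad \bar f(x)=\bar f_h(x)=\int K_h(z-x)P(dz).$$
We also use the deterministic quantities
$$\epsilon=\max\Big(e,\frac1{nh^p}\Big),\qquad D=\max(\bar f,\epsilon),\qquad a(x)=\mathbb E\big[1/\widehat f_e(x)\mid X_1=x\big].$$

In Proposition 1 and in the lemmas, $C$ denotes constants depending only on $p,b,r,B$. Elsewhere, constants may also depend on the fixed distributions. The relation $\asymp$ means equality up to constant factors.

### 2.2 WR algorithm

For a Borel function $\nu:\mathbb R^p\to[0,\infty)$, define
$$\omega_i=\frac{\nu(X_i)}{\widehat f_e(X_i)},\qquad q_i=\frac{\omega_i}{\sum_j\omega_j},\qquad Q^*=\sum_iq_i\delta_{Z_i},$$
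with $0/0=0$. The WR algorithm takes $\nu=f_0$ and draws $(X^*,Y^*)$ from $Q^*$. The error and the worst-case risk are
$$\Delta_n=\|Q^*-Q_0\|\ \ge\ \sup_x|F^*(x)-F_0(x)|,\qquad R_n=\sup_\Pi\mathbb E\Delta_n .$$

Let $w=a\nu$ be the expected weight and $T_\nu=n^{-1}\sum_i\omega_i\delta_{Z_i}$, so that $\mathbb ET_\nu=(wP)\otimes\Pi$. Since $\|Q^*-T_\nu\|\le|\,\|T_\nu\|_1-1|$, we have
$$\Delta_n\le2\|T_\nu-Q_0\|.\tag{1}$$

For $c>0$, put
$$u_c=\min(n,cw),\qquad \beta_c=\|u_cP-P_0\|_1 .$$
Let $\sigma_c$ be the unique $s>0$ such that
$$\int u_c\min\Big(1,\frac{u_c}{ns}\Big)dP=s,\tag{2}$$
or $\sigma_c=0$ if $u_c=0$ $P$-a.e. The root exists and is unique because the left side is positive, continuous and nonincreasing in $s$. Splitting the integral at any $t\in[0,\infty]$ gives
$$\sigma_c\le\int_{u_c>t}u_c\,dP+\Big(\frac1n\int_{u_c\le t}u_c^2\,dP\Big)^{1/2}.\tag{3}$$
Thus $\beta_c$ measures bias and $\sigma_c$ measures sampling noise. Both are deterministic.

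**Proposition 1.** *For all Borel probability measures $P,P_0$, all $\nu$, and all $n\ge2$, $h>0$, $e\ge0$,*
$$\frac1C\,\inf_{c>0}(\beta_c+\sigma_c)\ \le\ R_n\ \le\ C\,\inf_{c>0}(\beta_c+\sigma_c).$$

*Proof.* We use two lemmas, proved in Supplement A. The second controls the dependence between the weights, even when $\widehat f$ is inconsistent.

**Lemma 1.** *For every $x$,*
$$\mathbb E\big[(D(x)/\widehat f_e(x))^4\mid X_1=x\big]\le C,\qquad \mathbb E\big[\widehat f_e(x)\mid X_1=x\big]\le CD(x).$$
*Moreover, $1/C\le aD\le C$ and $|a\bar f-1|\le C\min(1,\epsilon/\bar f)$.*

**Lemma 2.** *Whenever the right sides are finite,*
$$\mathbb E\|T_\nu-\mathbb ET_\nu\|\le C\Big(\frac1n\int\frac{\nu^2}{D^2}dP\Big)^{1/2},\qquad \mathbb E\|T_\nu-\mathbb ET_\nu\|^4\le\frac C{n^2}\int\frac{\nu^4}{D^4}dP.$$

Put $V_i=1/(a(X_i)\widehat f_e(X_i))$. Then $\omega_i=w(X_i)V_i$, $\mathbb E[V_i\mid X_i]=1$ and $\mathbb E[1/V_i\mid X_i]\le C$.

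*Upper bound.* Fix $c$ and omit it from the notation. Since $\Delta_n\le1$, we may assume $\sigma\le1$. By (2),
$$\int_{u\le n\sigma}u^2dP\le n\sigma^2,\qquad\int_{u>n\sigma}u\,dP\le\sigma,\qquad nP(u=n)\le\sigma.$$
Let $T=T_{u/a}=n^{-1}\sum_iu(X_i)V_i\delta_{Z_i}$. Apply Lemma 2 to the part of $T$ where $u\le n\sigma$, and bound the other part by its expected mass. This gives $\mathbb E\|T-\mathbb ET\|\le C\sigma$.

With probability at least $1-\sigma$, all the $u(X_i)$ are smaller than $n$. On this event $Q^*$ is the normalization of $T$, so
$$\|Q^*-\mathbb ET\|\le2\|T-\mathbb ET\|+\Big|\int u\,dP-1\Big|.$$
Off this event, $\|Q^*-\mathbb ET\|\le1+|\int u\,dP-1|$. Hence, for every $\Pi$,
$$\mathbb E\|Q^*-(uP)\otimes\Pi\|\le C\sigma+\Big|\int u\,dP-1\Big|.\tag{4}$$
The last term and $\|(uP)\otimes\Pi-Q_0\|$ are both at most $\beta$. Thus $R_n\le C\sigma+2\beta$.

*Lower bound.* Suppose first that $nP(w>0)\le1$. All the weights then vanish with probability at least $1/4$, so $R_n\ge1/4$. Letting $c\to0$ shows that the infimum is at most $1$, which settles this case.

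Otherwise, by continuity, we can choose $c$ with $\int u_c\,dP=1$. We call this value of $c$ *normalizing*. By (3), $0<\sigma\le1$.

Let $Y$ be a fair coin on $\{0,1\}$, independent of $X$. Testing $Q^*-Q_0$ on $\{y\le0\}$ and using Khintchine's inequality gives
$$\mathbb E\Delta_n\ge\frac12\mathbb E\Big|\sum_iq_i(1-2Y_i)\Big|\ge\frac1C\,\mathbb E\Big(\sum_iq_i^2\Big)^{1/2}.\tag{5}$$
Let $\phi=\min(1,u/(n\sigma))$. By (2), $\int u\phi\,dP=\sigma$ and $n\int\phi^2dP\le1$. The Cauchy–Schwarz inequality and exchangeability give
$$\mathbb E\Big(\sum_iq_i^2\Big)^{1/2}\ge n\,\mathbb E\frac{q_1\phi(X_1)}{\big(2+\sum_{j\ge2}\phi(X_j)^2\big)^{1/2}}.\tag{6}$$

Consider
$$L=\frac1{V_1}+\sum_{j\ge2}\phi(X_j)^2+\frac1n\sum_{j\ge2}u(X_j)V_j .$$
We always have $nh^p\widehat f(X_j)\ge b$. Replacing $X_1$ by an independent copy therefore changes each $V_j$, $j\ge2$, by a factor of at most $1+B/b$. It follows that $\mathbb E[L\mid X_1]\le C_1$ for a constant $C_1$.

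Since $P(u=n)\le1/n$, the event that $u(X_j)<n$ for all $j\ge2$ has probability at least $1/3$. By Markov's inequality, its intersection with $\{L\le6C_1\}$ has conditional probability at least $1/6$ given $X_1$. On that intersection,
$$c\omega_1\ge\frac{u(X_1)}{6C_1},\qquad\sum_{j\ge2}c\omega_j\le6C_1n,\qquad\text{so}\qquad q_1\ge\frac{u(X_1)}{n(1+36C_1^2)}.$$
The denominator in (6) is also bounded there. For this $\Pi$, we conclude that
$$\mathbb E\Delta_n\ge\frac1C\int u\phi\,dP=\frac\sigma C.\tag{7}$$

Finally, choose a Borel set $A$ with $(uP-P_0)(A)=\beta/2$, and take $Y=\mathbf 1_{A^c}(X)$. Then (4) gives $R_n\ge\beta/2-C\sigma$. Together with (7), this yields $\beta+\sigma\le CR_n$. ∎

For the rest of this section, $P$ and $P_0$ have densities and $\nu=f_0$. We say that WR is *consistent* if $\Delta_n\to0$ in probability for every $\Pi$. We replace (C) by

**(A)**: $h_n\to0$, $nh_n^p\to\infty$ and $e_n\to0$.

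The choice $e_n=0$ is allowed. Define
$$J_n=\int\min\Big(n,\frac{f_0}{D}\Big)dP,\qquad I(h)=\int\frac{f_0}{\bar f_h}\,dP .$$

**Proposition 2.**

*a) Under (A), WR is consistent if and only if $P_0\ll P$ and $J_n\to1$. In that case $R_n\to0$.*

*b) WR is consistent for every tuning satisfying (A) if and only if $P_0\ll P$ and $I(h)\to1$ as $h\to0$.*

*c) If $P_0(f<t)>0$ for all $t>0$, then consistency forces $nh_n^p\to\infty$ and $e_n\to0$.*

*Proof.* Suppose that WR is consistent, for an arbitrary tuning. Taking $Y=\mathbf 1_{A^c}(X)$ with $P(A)=0$ shows that $P_0\ll P$. In particular, a normalizing $c_n$ exists for large $n$. By (7), $\sigma_{c_n}\to0$. Then (4), with $Y=\mathbf 1_{A^c}(X)$, gives
$$\int_Au_{c_n}dP\to P_0(A)\quad\text{for every Borel set }A.\tag{8}$$

a) We may assume $P_0\ll P$. Put $g=f_0/f$, so that $\int g\,dP=1$. Under (A), $\bar f\to f$ in $L^1$. By Lemma 1, $u_1$ and $\min(n,f_0/D)$ are within constant factors of each other, and both tend to $g$ in $P$-probability. By the theorems of Scheffé and Vitali, $J_n\to1$ if and only if the sequence $u_1$, indexed by $n$, is uniformly integrable.

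If it is, then $\beta_1\to0$, and $\sigma_1\to0$ by (3). Proposition 1 gives $R_n\to0$.

Conversely, under consistency, (8) and the Vitali–Hahn–Saks theorem show that $u_{c_n}$ is uniformly integrable. If $c_n\to c\in[0,\infty]$ along a subsequence, then $u_{c_n}\to cg$ in probability along it, with $\infty\cdot0=0$. Since $\int u_{c_n}dP=1$, we must have $c=1$. Thus $c_n\to1$, and $u_1\le2u_{c_n}$ for large $n$. So $u_1$ is uniformly integrable.

b) When $P_0\ll P$, Fatou's lemma gives $\liminf J_n\ge1$ and $\liminf_{h\to0}I(h)\ge1$. Sufficiency follows from $J_n\le I(h_n)$.

Conversely, suppose that $I(\delta_k)>1+\eta$ for some $\eta>0$ and some $\delta_k\to0$. With $h=\delta_k$ and $e=0$, $J_n$ increases to $I(\delta_k)$. Choose an increasing sequence $n_k$ such that $n_k\delta_k^p\ge k$ and $J_{n_k}>1+\eta$. The tuning $e_n=0$, $h_n=\delta_k$ for $n_k\le n<n_{k+1}$ satisfies (A), and it is inconsistent by a).

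c) Suppose that $\epsilon_n\ge\epsilon_0>0$ along a subsequence. Since $|\{\bar f>M\}|\le1/M$, there is an $M\ge\epsilon_0$ such that $P(\bar f\le M,\ f_0\ge1/M)\ge1/M$ for all $n$. On this set, $D\le M\epsilon_n/\epsilon_0$. Lemma 1 and $\int u_{c_n}dP=1$ then show that $c_n/\epsilon_n$ is bounded along the subsequence.

Hence $u_{c_n}\le Cf_0$ along it. Now (8) gives $P_0(f<t)\le Ct\,P_0(f<t)$, which is false for small $t$. ∎

**Relation to (C).** Let $p=1$, and let $f^{(k)}$ be bounded, the usual hypothesis behind the uniform estimate quoted by SPC. Polynomials $\pi$ of degree less than $k$ satisfy $|\pi(0)|\le C_k\int_{-r}^r|\pi|$. Applying this to the Taylor polynomial of $t\mapsto f(x+ht)$ gives $f\le C(\bar f+h^k)$. Under (C) we therefore have $f\le CD$, and dominated convergence gives $J_n\to1$ for every $P_0\ll P$. Proposition 2 thus contains their result for kernels satisfying (K).

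The support condition must be read as $P_0\ll P$. Indeed, take a smooth $f$ whose positivity set $U$ is open and dense in $(0,1)$, with $|U|=1/2$, and take $f_0=\mathbf 1_{[0,1]}$. The closed supports coincide. But the $q_i$ are those of the target $2\cdot\mathbf 1_U$, so under (C) the limit is uniform on $U$ and differs from $F_0$.

The user chooses $f_0$ and does not know $f$, so a condition on the target alone is useful. Let
$$m_\delta(x)=\operatorname*{ess\,sup}_{|z-x|<\delta}f_0(z),\qquad m_0=\lim_{\delta\downarrow0}m_\delta,$$
and consider

**(T)**: $\int m_1<\infty$, and $m_0=0$ almost everywhere on $\{f_0=0\}$.

The first part is the classical Wiener amalgam condition. Condition (T) holds for every almost everywhere continuous density with a bounded, integrable, radially nonincreasing majorant. Gaussian, exponential, Student and bounded Beta densities are examples.

**Proposition 3.**

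*a) Assume (T). For every density $f$ with $P_0\ll P$, every $\Pi$ and every tuning satisfying (A), $\Delta_n\to0$ almost surely.*

*b) If (T) fails, there are a density $f$ with $P_0\ll P$ and a tuning satisfying (A) for which WR is not consistent.*

The proof is in Supplement B.

### 2.3 DA-WR algorithm

Given the data, a generator draws $N=N_n\to\infty$ independent pairs from a law $Q_n^s$, with covariate density $f_n^s$. WR is then applied to these pairs, with the kernel estimate computed from them. Let $Q^{**}$ be the resulting law and $F^{**}$ its covariate cdf.

The DA-WR result of SPC requires, for each $x$, that eventually every synthetic point lie on the same side of $x$ as the corresponding original point. It also requires the two sets of weights to differ by $o(1/n)$. We only need a condition on the law of the generator.

**Proposition 4.** *Assume (T), and assume (A) with $N$ in place of $n$. Suppose that $\|f_n^s-f^s\|_1\to0$ in probability, where $f^s$ is a fixed density that is positive $P_0$-a.e. Then*
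$$\sup_x|F^{**}(x)-F_0(x)|\to0\quad\text{in probability.}$$
*If also $f^s=f$ and $Q_n^s\to P\otimes\Pi$ weakly in probability, then $Q^{**}\to Q_0$ weakly in probability.*

The proof is in Supplement C. As an example, add $\mathcal N(0,s_n^2I)$ noise to a uniformly chosen observation. If $s_n>0$ is constant, then $f^s>0$ everywhere, and the first conclusion needs no support condition. If $s_n\to0$, $ns_n^p\to\infty$ and $P_0\ll P$, both conclusions hold, by the $L^1$ consistency of kernel estimates (Devroye, 1983).

## 3 ILLUSTRATION

### 3.1 Exact rate for a Beta design

The simulation study of SPC specifies $F=\mathcal B(9,9)$, $F_0=\mathcal B(5,5)$ and $e_n=1/(10n)$. This trimming does not satisfy (C). Let $K$ be symmetric with a finite eighth moment. We show that, under (A),
$$R_n\asymp n^{-1/2}+h_n^2+(nh_n)^{-5/8}+e_n^{5/8}.\tag{9}$$

The best order under (A) is therefore $n^{-10/21}$. It is reached with $h_n\asymp n^{-5/21}$ and $e_n=O(n^{-16/21})$. Under (C), the risk is at least of order $n^{-5/16}$, so that assumption costs a power of $n$.

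*Upper bound.* On $(0,1)$, put $d=\min(x,1-x)$. Then $f\asymp d^8$, $f_0\asymp d^4$, and $f\le C\bar f$ for small $h$. Taylor's formula gives $|\bar f-f|\le C(h^2d^6+h^8)$. By Lemma 1,
$$|af-1|\le C\min(1,\ h^2d^{-2}+\epsilon d^{-8}).$$
Integrating against $f_0$ yields $\|wf-f_0\|_1\le C(h^2+\epsilon^{5/8})$. Moreover, $w\le Cf_0/f\in L^2(P)$. Truncation at $n$ thus costs $O(1/n)$, and $\sigma_1\le Cn^{-1/2}$ by (3). Proposition 1 concludes.

*Lower bound.* By (5), $R_n\ge n^{-1/2}/C$. The proofs above show that the normalizing $c_n$ tends to $1$ and that
$$CR_n\ge\beta_{c_n}\ge\int f_0|c_naf-1|-C/n .$$
For a small fixed $\eta$, we have $c_naf\le1/2$ on $\{d\le\eta\epsilon^{1/8}\}$. The integral is therefore at least $\epsilon^{5/8}/C$.

Uniformly on $[1/4,3/4]$, we have $af=1-\kappa h^2f''/f+O(h^4+\epsilon)$, where $\kappa=\frac12\int u^2K(u)\,du>0$. Since $f''/f$ is not constant, the integral is also at least $h^2/C-C\epsilon$ for large $n$. These three bounds give (9).

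### 3.2 Failure on a balanced sample

Let $f=f_0=(1-\alpha)x^{-\alpha}$ on $(0,1)$, with $1/2<\alpha<1$. Under (A), we claim that $F^*\to F_0$ pointwise in probability if and only if
$$n^{2-1/\alpha}h_n^{1-\alpha}\to0.\tag{10}$$
When $\alpha\ge(\sqrt5-1)/2$, no tuning satisfies both (A) and (10). WR then fails on a sample that needed no correction.

To prove the claim, note that $f\le C\bar f$ on $(h,1)$, so this interval contributes $1+o(1)$ to $J_n$. On $(0,h]$ we have $D\asymp h^{-\alpha}$, and the contribution is of order
$$\int_0^hx^{-\alpha}\min\big(n,(h/x)^\alpha\big)dx\asymp n^{2-1/\alpha}h^{1-\alpha}.$$
By Proposition 2, (10) is equivalent to consistency.

It remains to see that convergence of $F^*$ alone implies consistency here. For the numerator $f_0\mathbf 1_{(h,1)}$, the function $w$ tends to $1$ boundedly in probability. The corresponding resampling law is consistent by Proposition 1. It differs from $Q^*$ by at most $2F^*(h_n)$ in total variation, and $F^*\to F_0$ forces $F^*(h_n)\to0$ in probability.

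## 4 APPLICATION

We now allow arbitrary Borel laws $P$ and $P_0$. This includes discrete and mixed covariates, such as a mileage with an atom at zero. We smooth the target with the kernel used for the sample:
$$\nu(x)=\int K_h(z-x)P_0(dz).\tag{11}$$
Ratios of kernel smoothers are standard estimates of density ratios. Here this choice removes both (T) and the failure of Section 3.2.

**Proposition 5.** *Assume (A) and use the numerator (11). Then $\Delta_n\to0$ almost surely for every $\Pi$ if and only if $P_0\ll P$.*

*Proof.* If $P(A)=0<P_0(A)$ and $Y=\mathbf 1_{A^c}(X)$, then $\Delta_n\ge P_0(A)$ almost surely, whatever the weights.

For sufficiency, we follow the approximation scheme of Devroye and Wagner (1980). Let $g=dP_0/dP$ and $\eta>0$. Choose a continuous, compactly supported $\gamma\ge0$ with $\int|g-\gamma|dP\le\eta$, and set
$$\nu'(x)=\int K_h(z-x)\gamma(z)P(dz).$$
The covering inequality (12) of the Supplement gives $\|T_\nu-T_{\nu'}\|_1\le C\eta$. Since $\nu'\le D\max\gamma$, Lemma 2 and the Borel–Cantelli lemma give $\|T_{\nu'}-\mathbb ET_{\nu'}\|\to0$ almost surely.

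Partition $\mathbb R^p$ into cubes of side $rh$. On each cube $\Gamma$, we have $\bar f\ge br^pP(\Gamma)/|\Gamma|$. Summing over cubes,
$$\mathbb P\big(|X|\le M,\ \bar f(X)<t\big)\le\frac{t(2M+2rh)^p}{br^p}.$$
Thus $1/\bar f$ is bounded in $P$-probability, and Lemma 1 gives $a\bar f\to1$ in $P$-probability. For each $\delta>0$, (K) gives
$$\Big|\frac{\nu'}{\bar f}-\gamma\Big|\le\sup_{|z-x|\le\delta}|\gamma(z)-\gamma(x)|+\frac{Bh\max\gamma}{\delta^{p+1}\bar f}.$$
Hence $a\nu'\to\gamma$ in probability. This sequence is bounded, so it also converges in $L^1(P)$. By (1), $\limsup\Delta_n\le C\eta$ almost surely. Let $\eta\to0$. ∎

## 5 DISCUSSION AND PERSPECTIVES

The worst-case error of WR is governed by two deterministic functionals of the expected weight. For usual targets, strong consistency needs no trimming, and no smoothness or lower bound on the design density. With a smoothed target, it needs only (A) and absolute continuity, which every reweighting method requires.

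Our results concern nonnegative kernels and deterministic bandwidths. Except in Section 3.2, the lower bounds and necessary conditions concern the joint law of $(X^*,Y^*)$. The covariate cdf alone, or a fixed smooth integral, may converge faster, as in Delyon and Portier (2016). Exact orders for those quantities, for higher-order kernels and for data-driven bandwidths are not obtained here.

---

# Supplementary Materials

## A PROOFS OF THE LEMMAS

Write $\lambda=nh^p$.

### A.1 Proof of Lemma 1

Condition on $X_1=x$. Put $\ell=\lambda\bar f(x)$ and
$$S=\lambda\widehat f(x)=K(0)+\sum_{j\ge2}K\big((X_j-x)/h\big).$$
Then $S\ge b$ and $|\mathbb ES-\ell|\le B$. The sum has independent terms in $[0,B]$ and mean at least $\ell/2$. Chernoff's bound gives $\mathbb P(S\le\ell/4)\le\exp(-\ell/(16B))$, and therefore
$$\mathbb E(\ell/S)^4\le4^4+(\ell/b)^4\exp(-\ell/(16B))\le C.$$

The first claim follows from $D/\widehat f_e\le\max(1,1/b,\ell/S)$. The second follows from $\mathbb E\widehat f_e\le e+\bar f+B/\lambda$. With Jensen's inequality, they give $1/C\le aD\le C$.

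In particular $a\bar f\le C$, so for the last claim we may assume $\bar f\ge4\epsilon$. Then $\ell\ge4$ and $\lambda e\le\ell/4$. The quantity $a\bar f=\mathbb E[\ell/\max(S,\lambda e)]$ differs from $\mathbb E[\ell/S]$ by at most $(\ell/b)\exp(-\ell/(16B))\le C/\ell$. Also,
$$\frac\ell S=1-\frac{S-\ell}\ell+\frac{(S-\ell)^2}{\ell^2}\cdot\frac\ell S,\qquad\mathbb E(S-\ell)^4\le C\ell^2 .$$
By the Cauchy–Schwarz inequality, $|\mathbb E[\ell/S]-1|\le C/\ell\le C\epsilon/\bar f$. ∎

### A.2 Proof of Lemma 2

Write $T=T_\nu$. Let $T^{(j)}$ be obtained by replacing $Z_j$ with an independent copy $Z'_j$.

*Step 1: influence of one observation.* Put $S_i=\lambda\widehat f(X_i)$, and partition $\mathbb R^p$ into cubes $\Gamma$ of side $rh$. If $X_i$ lies in a cube containing $N_\Gamma$ observations, then $S_i\ge bN_\Gamma$. For every $z$, it follows that
$$\sum_i\frac{K((z-X_i)/h)}{S_i}\le\frac1b\sum_\Gamma\sup_{x\in\Gamma}K\big((z-x)/h\big)\le C.\tag{12}$$
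This is the covering argument of Devroye and Wagner (1980) and Devroye and Krzyżak (1989), applied to the empirical measure. It shows that the matrix $A_{ij}=K((X_j-X_i)/h)/S_i$, whose rows sum to $1$, has column sums at most $C$.

The mass that $T$ assigns to observation $i$ is $t_i=h^p\nu(X_i)/\max(S_i,\lambda e)$. Define $T^{-j}$ by deleting atom $j$ and removing the contribution of $X_j$ from each remaining $S_i$. This measure does not depend on $Z_j$. Each remaining sum still contains $K(0)\ge b$, so $t_i$ increases by at most $(1+B/b)A_{ij}t_i$. Hence
$$\|T-T^{-j}\|_1\le t_j+C\sum_iA_{ij}t_i .$$

For $k=2,4$, Hölder's inequality gives $(\sum_iA_{ij}t_i)^k\le C\sum_iA_{ij}t_i^k$. Summing over $j$, we get $\sum_j\|T-T^{-j}\|_1^k\le C\sum_it_i^k$. Since $T^{(j)}-T^{-j}$ has the law of $T-T^{-j}$, Lemma 1 yields
$$\sum_j\mathbb E\|T-T^{(j)}\|_1^k\le Cn^{1-k}\int(\nu/D)^kdP .\tag{13}$$

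*Step 2: random sums of measures.* Let $\mu_j$ be fixed, finitely supported signed measures. Let $\xi_j$ be independent, centered and of variance one. We claim that
$$\mathbb E\Big\|\sum_j\xi_j\mu_j\Big\|\le C\Big(\sum_j\|\mu_j\|_1^2\Big)^{1/2}.\tag{14}$$

Suppose first that $\mu_j=\alpha_j\delta_{z_j}$ and that the $\xi_j$ are Rademacher signs. The process indexed by lower orthants is sub-Gaussian for the metric of $L^2(\sum_j\alpha_j^2\delta_{z_j})$. Orthants form a VC class. Dudley's entropy bound and the uniform covering bound for VC classes then give (14); see van der Vaart and Wellner (1996, Corollary 2.2.8 and Theorem 2.6.4).

A general $\mu_j$ is a convex combination of measures $\pm\|\mu_j\|_1\delta_z$, so Jensen's inequality extends the bound to it. For general $\xi_j$, symmetrize, condition on the $\xi_j$, and apply Jensen's inequality again.

*Step 3: first moment.* We use Theorem 1.2 of Ivanisvili, van Handel and Volberg (2020). For a map $\Phi$ from $\{-1,1\}^n$ to a normed space and a uniform sign vector $\varepsilon$, it gives
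$$\mathbb E\|\Phi(\varepsilon)-\mathbb E\Phi\|\le\frac\pi2\int\mathbb E\Big\|\sum_j\xi_j(t)\,\partial_j\Phi(\varepsilon)\Big\|\rho(dt).$$
Here $\rho$ is a probability measure on $(0,\infty)$, and $2\partial_j\Phi(\varepsilon)$ is $\Phi(\varepsilon)$ minus its value after flipping sign $j$. For each $t$, the $\xi_j(t)$ are iid, centered, of variance one and independent of $\varepsilon$.

Let $\Phi(\varepsilon)$ be the measure $T$ built from $Z_j$ where $\varepsilon_j=1$ and from $Z'_j$ elsewhere. Then $\Phi(\varepsilon)$ and $\Phi(-\varepsilon)$ are independent copies of $T$. Applying the theorem and (14) conditionally on both samples,
$$\mathbb E\|T-\mathbb ET\|\le2\,\mathbb E\|\Phi(\varepsilon)-\mathbb E_\varepsilon\Phi\|\le C\Big(\sum_j\mathbb E\|T-T^{(j)}\|_1^2\Big)^{1/2}.$$
With (13), this proves the first claim.

*Step 4: fourth moment.* Let $\zeta=\|T-\mathbb ET\|$. Its Doob martingale differences $d_j$ satisfy $\mathbb Ed_j^4\le\mathbb E\|T-T^{(j)}\|_1^4$. By Burkholder's inequality and (13),
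$$\mathbb E(\zeta-\mathbb E\zeta)^4\le Cn\sum_j\mathbb Ed_j^4\le\frac C{n^2}\int(\nu/D)^4dP.$$
Step 3 gives the same bound for $(\mathbb E\zeta)^4$. ∎

## B PROOF OF PROPOSITION 3

Let $\Gamma_z=z+[0,1)^p$ for $z\in\mathbb Z^p$. The integral $\int m_1$ lies between $\sum_z\operatorname{ess\,sup}_{\Gamma_z}f_0$ and $3^p$ times this sum. In particular, (T) implies $\|f_0\|_\infty<\infty$.

### B.1 Sufficiency

Let $\widetilde f$ be the histogram on half-open cubes of side $rh$, and put $\theta=br^p$. Then $\widehat f\ge\theta\widetilde f$. Under (A), $\|\widetilde f-f\|_1\to0$ almost surely for every density $f$. This is Abou-Jaoude's theorem (Devroye and Györfi, 1985, Chapter 3).

Fix $\eta>0$ and take $n$ so large that $e_n\le\theta\eta$. Let $T^\eta$ and $a^\eta$ be $T_{f_0}$ and $a$ computed with trimming level $\theta\eta$.

The weights of $T_{f_0}$ and $T^\eta$ agree wherever $\widetilde f\ge\eta$, and those of $T^\eta$ are never larger. Almost surely, the observations in a cube $\Gamma$ carry $T_{f_0}$-mass at most
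$$\theta^{-1}|\Gamma|\operatorname*{ess\,sup}_\Gamma f_0\le\theta^{-1}\int_\Gamma m_{rh}.$$
Thus $\|T_{f_0}-T^\eta\|_1\le\theta^{-1}\int_{\widetilde f<\eta}m_{rh}$. By (1) and Markov's inequality,
$$\frac{\Delta_n}2\le\frac1\theta\int_{f\le2\eta}m_{rh}+\frac{\|f_0\|_\infty}{\theta\eta}\|\widetilde f-f\|_1+\|T^\eta-\mathbb ET^\eta\|+\|\mathbb ET^\eta-Q_0\|_1 .\tag{15}$$

The second term tends to zero almost surely. So does the third, by Lemma 2 and the Borel–Cantelli lemma.

For the fourth, the map $t\mapsto1/\max(t,\theta\eta)$ is bounded and Lipschitz, and
$$\mathbb E\big[|\widehat f(x)-\bar f(x)|\mid X_1=x\big]\le B/\lambda+(B\bar f(x)/\lambda)^{1/2}.$$
Hence $a^\eta\to1/\max(f,\theta\eta)$ in $L^1(P)$. The fourth term equals $\int f_0|a^\eta f-1|$, so its upper limit is at most $P_0(f<\theta\eta)$.

Dominated convergence in the first term now gives, almost surely,
$$\limsup_n\frac{\Delta_n}2\le\frac1\theta\int_{f\le2\eta}m_0+P_0(f<\theta\eta).$$
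Up to a null set, $\{f=0\}\subset\{f_0=0\}$. By (T), the right side tends to zero with $\eta$. ∎

### B.2 Necessity

By Proposition 2 b), it suffices to construct $f$ with $P_0\ll P$ and $I(h)\not\to1$.

*Case 1: $\int m_1=\infty$.* We can choose densities $g_z$ on $\Gamma_z$ such that $\sum_z\int f_0g_z=\infty$. Let $\pi_z$ be probabilities proportional to $(1+|z|)^{-p-1}$, and set
$$f=\frac12\sum_z\pi_z(g_z+\mathbf 1_{\Gamma_z})>0 .$$
For $x\in\Gamma_z$, (K) gives
$$\bar f_h(x)\le C_h\sum_{z'}\pi_{z'}(1+|z-z'|)^{-p-1}\le C'_h\pi_z .$$
The last inequality holds because, in each term, $|z'|\ge|z|/2$ or $|z-z'|\ge|z|/2$. Therefore $I(h)\ge\sum_z\int f_0g_z/(2C'_h)=\infty$ for every $h$.

*Case 2: $|\{f_0=0,\ m_0>0\}|>0$.* Choose $\tau>0$ and a compact set $A\subset\{f_0=0,\ m_0>\tau\}$ with $|A|>0$.

For $\delta>0$, take a maximal $2\delta$-separated family $x_1,\dots,x_L$ in $A$. By maximality, $L(4\delta)^p\ge|A|$. Each set $\{f_0>\tau\}\cap\{|x-x_l|<\delta\}$ has positive measure. Let $g_\delta$ be the average of the uniform densities on these $L$ sets, and put
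$$G_\delta(z)=\int K_\delta(z-x)g_\delta(x)\,dx .$$

By (K) and separation, $G_\delta\le C/(L\delta^p)\le C_A$ everywhere. By (K) again, $G_\delta(z)\to0$ as $\delta\to0$ for each $z\notin A$. The functions $f_0$ and $g_\delta$ vanish on $A$. By dominated convergence, we can therefore choose $\delta_k\downarrow0$ successively so that
$$\int\Big(f_0+\sum_{l<k}2^{-l}g_{\delta_l}\Big)G_{\delta_k}\le2^{-k}.$$

Define $f=\frac12\big(f_0+\sum_{k\ge1}2^{-k}g_{\delta_k}\big)$. Then $P_0\ll P$, and
$$\int g_{\delta_k}\bar f_{\delta_k}=\int fG_{\delta_k}\le2^{-k-1}(1+2C_A).$$
Since $f_0>\tau$ wherever $g_{\delta_k}>0$, Jensen's inequality gives
$$\int\frac{f_0\,2^{-k-1}g_{\delta_k}}{\bar f_{\delta_k}}\ge\frac\tau{1+2C_A}.$$
The rest of $I(\delta_k)$ is $\int(f-2^{-k-1}g_{\delta_k})/\bar f_{\delta_k}\,dP_0$. Its integrand is nonnegative and tends to $1$ in $P_0$-probability. By Fatou's lemma,
$$\liminf_kI(\delta_k)\ge1+\frac{\tau}{1+2C_A}>1.\qquad∎$$

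## C PROOF OF PROPOSITION 4

By passing to subsequences and conditioning on the original data, we may assume that $Q_n^s$ is deterministic and that the assumed convergences hold. Let $\Pi_n^s$ be a conditional law of the response under $Q_n^s$.

The derivation of (15) is valid with any reference density in place of $f$. Apply it to the synthetic sample, with reference density $f^s$ and target $P_0\otimes\Pi_n^s$, and take expectations. The terms behave as follows.

- A maximal coupling with a sample from $f^s$ gives $\mathbb E\|\widetilde f-f^s\|_1\le\|f_n^s-f^s\|_1+o(1)\to0$.
- The third term has expectation $O(N^{-1/2})$ for fixed $\eta$, by Lemma 2.
- In the fourth term, $\int f_0|a^\eta f_n^s-1|$, replacing $f_n^s$ by $f^s$ costs at most $\|f_0\|_\infty\|f_n^s-f^s\|_1/(\theta\eta)$. The kernel smoothing of $f_n^s$ tends to $f^s$ in $L^1$. The upper limit is then at most $P_0(f^s<\theta\eta)$, as in B.1.

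Letting $n\to\infty$ and then $\eta\to0$ gives
$$\mathbb E\|Q^{**}-P_0\otimes\Pi_n^s\|\to0,\tag{16}$$
which proves the first claim.

For the second, choose a bounded continuous $\gamma\ge0$ with $\|f_0-\gamma f\|_1\le\eta$. Then
$$\|P_0\otimes\Pi_n^s-\gamma Q_n^s\|_1=\|f_0-\gamma f_n^s\|_1\le\eta+o(1).$$
Moreover, $\gamma Q_n^s$ converges weakly to $\gamma(P\otimes\Pi)$, which is within $\eta$ of $Q_0$ in total variation. Since $\eta$ is arbitrary, $P_0\otimes\Pi_n^s\to Q_0$ weakly. With (16), this completes the proof. ∎
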